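# Global Optimality Conditions for Orbit Insertion at Constant Thrust

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-fuel insertion of a constantly thrusting stage is studied in the exact inverse-square field, at a given thrust level and above a minimum altitude. The target is defined by its apogee and perigee. An exact identity compares a regular extremal with any other trajectory and yields an explicit index. When the index is below one, the extremal is the unique global optimum, and the minimum time is given without loss by a convex problem in ten functions of time. For extremals that stay below a given altitude and have nonnegative energy and angular momentum multipliers, the index is bounded from the mission data alone. This bound is below one for a published 14-minute flight to a geostationary transfer orbit. The identity also proves that the optimal raising between any two coplanar circular orbits is unique at every sufficiently small thrust level.

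## 1. Introduction

The performance of an upper stage is usually assessed on an extremal of the Pontryagin Maximum Principle (PMP). The PMP is only a necessary condition. Gravity is nonlinear and the target is not convex, so a converged shooting method does not exclude a better trajectory. Several approaches address this gap.

- Conjugate point tests establish local optimality [3].
- Lossless convexification establishes global optimality in a uniform gravity field [4]. Launcher problems are treated by successive convex approximations instead [5].
- Dynamic programming approximates the global optimum on a grid [6].
- Verification functions [7] give a convex dual problem over all smooth functions of the state [8]. It can be approached by polynomials of growing degree [9].
- Averaging gives global information on the zero-thrust limit [10,11]. It does not by itself give uniqueness at a positive thrust level.

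Cerf [1,2] sought to remove the costate guess from the insertion problem. He proposed a closed-loop steering law at the optimal thrust level, and he observed that the shooting solution continues smoothly to other levels. His derivation applies Bellman's principle to the thrust level. That step is not justified for a parameter frozen at ignition, and it is not used here.

Two features of his formulation are nevertheless decisive: the acceleration modulus is a known function of time, and the target is invariant under rotations. They allow the energy and the angular momentum to be extended backwards into an explicit verification function. The multiplier that handles the thrust bound is borrowed from ellipsoidal reachability for linear systems [12]. The new point is that the construction closes in the inverse-square field, up to a single remainder that depends only on the radius.

The following results are obtained.

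- A regular extremal whose index $\Theta$ is below one is the unique global optimum (Theorem 1). The problem then has a lossless convex formulation (Theorem 3).
- For nonnegative multipliers and a bounded altitude, explicit inequalities on the data imply $\Theta<1$ (Theorem 2). They hold for the example of [1].
- Circular orbit raising has a unique optimum for any radius ratio, provided that the thrust is small enough (Theorem 5).

To my knowledge, global optimality had not been proved for an insertion of realistic duration in this field, nor uniqueness for the non-averaged many-revolution transfer.

Section §2 derives the identity and the optimality conditions. Section §3 treats the example, the dependence on the thrust level, and the extensions to non-planar and low-thrust trajectories.

## 2. Problem Formulation and Analysis

This section compares an extremal with all the competing trajectories. No closeness between them is assumed.

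### 2.1 Optimal Control Problem

The motion is planar until §3.3. The state $x=(\vec r,\vec v)$ starts from a fixed value $x_0$ at $t=0$ and obeys

$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec g+\vec f,\qquad \vec g=-\frac{\mu\vec r}{r^3},\qquad |\vec f|\le a(t). \tag{1}$$

For a thrust level $T$ and an exhaust velocity $v_e$, we have $a=T/m$ with $m=m_0-Tt/v_e$. Minimizing the fuel then amounts to minimizing the final time. The real engine has $|\vec f|=a$, and the inequality only adds competitors. Throughout §2, $a$ may be any continuous positive function.

A trajectory is *admissible* if it satisfies Eq. (1) and $r\ge R$, where $R>0$ is a given floor. We denote by $\vec r^{\perp}$ the vector $\vec r$ rotated by $+90$ deg, and we set

$$E=\frac{v^2}{2}-\frac{\mu}{r},\qquad h=\vec r^{\perp}\!\cdot\vec v,\qquad \sigma=\vec r\cdot\vec v,\qquad N^2=\frac{\mu}{R^3}.$$

The target is the set $E=E_f<0$, $h=h_f>0$. Its perigee radius is at least $R$. The injection point and the orbit orientation are free.

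### 2.2 Extremal Analysis

An *extremal* is an admissible trajectory $x_*$ that reaches the target at $t_f$ and has a nonzero costate such that

$$\dot{\vec p}_r=-\frac{\partial\vec g}{\partial\vec r}\,\vec p_v,\qquad \dot{\vec p}_v=-\vec p_r,\qquad \vec f_*=k\,\vec p_v,\qquad k=\frac{a}{|\vec p_v|}, \tag{2}$$

the last two relations holding wherever $\vec p_v\ne0$. The final costate is normal to the target. There is no floor multiplier.

Consider a function of the form

$$S(t,x)=\alpha E+\beta\sigma+\tfrac12\gamma r^2+\lambda h-c. \tag{3}$$

The four *gains* $\alpha,\beta,\gamma,\lambda$ depend on time, and $c(t)$ is chosen so that $S=0$ along the extremal. The final gains are chosen so that $S(t_f,\cdot)$ vanishes on the target and its gradient at $x_*(t_f)$ is the final costate.

- For a noncircular target, the final costate is $\nu_E\nabla E+\nu_h\nabla h$. We take $(\alpha,\beta,\gamma,\lambda)=(\nu_E,0,0,\nu_h)$.
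- A circular target is a single state up to rotation. Its normal space is spanned by $\nabla\sigma$, $\nabla r^2$, $\nabla h$. Any value of $\alpha(t_f)$ may be taken, and it determines the other gains.

With $n^2=\mu/r_*^3$, the gains are propagated backwards by

$$\begin{cases}\dot\alpha=-2\beta-k\alpha^2\\ \dot\beta=-\gamma-k\alpha\beta\\ \dot\lambda=-k\alpha\lambda\\ \dot\gamma=-k(\beta^2+\lambda^2)+n^2A\end{cases}\qquad\text{with}\quad A=k\alpha^2+\beta. \tag{4}$$

The extremal is called *regular* if $\vec p_v$ never vanishes and this solution exists on $[0,t_f]$.

Denoting partial derivatives by subscripts, we have at any state

$$\begin{aligned}
&S_v=\alpha\vec v+\beta\vec r+\lambda\vec r^{\perp},\\
&S_r\cdot\vec v+S_v\cdot\vec g=\beta(2E+\mu/r)+\gamma\sigma,\\
&|S_v|^2=2\alpha^2(E+\mu/r)+2\alpha\beta\sigma+2\alpha\lambda h+(\beta^2+\lambda^2)r^2.
\end{aligned}\tag{5}$$

By Eq. (4), the terms in $E$, $\sigma$ and $h$ cancel in the following sum.

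$$S_t+S_r\cdot\vec v+S_v\cdot\vec g+\frac k2|S_v|^2=A\Big(\frac\mu r+\frac{n^2r^2}{2}\Big)-\dot c. \tag{6}$$

The right side has zero gradient at $r=r_*$. Differentiating Eq. (6) with respect to $x$ therefore shows that $\nabla S(t,x_*(t))$ obeys the costate equations, with the extra term $k(\partial S_v/\partial x)^T(\vec p_v-S_v)$. Its difference from the costate solves a homogeneous linear equation with zero final value, and so it vanishes. In particular the thrust has the exact closed-loop form

$$\vec f_*=k(\alpha\vec v_*+\beta\vec r_*+\lambda\vec r_*^{\perp}). \tag{7}$$

Regularity is easily checked when $h_*>0$ and $\vec p_v\neq0$ throughout. Eqs. (4,7) give $d(\lambda h_*)/dt=k\lambda^2r_*^2$, hence

$$\lambda h_*=\frac{\lambda(t_f)h_f}{1+\lambda(t_f)h_f\int_t^{t_f}k\,r_*^2h_*^{-2}\,ds}.$$

The other gains follow linearly from $\nabla S=(\vec p_r,\vec p_v)$. They exist as long as the denominator is positive, which is automatic if $\lambda(t_f)\ge0$.

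Now take any other trajectory and define $\vec w=\vec f-kS_v$. We add to Eq. (6) the relation

$$S_v\cdot\vec f-\frac k2|S_v|^2=\frac{|\vec f|^2-|\vec w|^2}{2k},$$

and subtract the same equation written along the extremal. This yields the **comparison identity**

$$\frac{dS}{dt}=-\Lambda+AD,\qquad \Lambda=\frac{|\vec w|^2+a^2-|\vec f|^2}{2k}\ge0,\qquad D=\frac{\mu(r+2r_*)}{2r\,r_*^3}(r-r_*)^2. \tag{8}$$

The identity involves no approximation. It holds for any reference trajectory satisfying Eqs. (4,7) with $k>0$ and $|\vec f_*|=a$.

### 2.3 Global Optimality

It remains to bound $AD$ by $\Lambda$. Set $\vec\delta=\vec r-\vec r_*$. Since $r$ and $r_*$ are at least $R$, we have $D\le\frac32N^2|\vec\delta|^2$.

The field $\vec g$, extended by $-N^2\vec r$ below the floor, is Lipschitz with constant $2N^2$. Subtracting the two equations of motion gives

$$\ddot{\vec\delta}-j\dot{\vec\delta}=\vec w+\vec d,\qquad |\vec d|\le Q|\vec\delta|,\qquad j=k\alpha,\qquad Q=2N^2+k\sqrt{\beta^2+\lambda^2}. \tag{9}$$

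The left side is inverted by the Volterra operator $K_0$, whose kernel $\int_s^t\exp(\int_s^\tau j)\,d\tau$ is nonnegative. Iterating the inequality $|\vec\delta|\le K_0(|\vec w|+Q|\vec\delta|)$ gives

$$|\vec\delta(t)|\le\int_0^tK(t,s)\,|\vec w(s)|\,ds. \tag{10}$$

Here $K=(1-K_0Q)^{-1}K_0$. Its kernel solves the scalar equation $K_{tt}=jK_t+QK$ with $K(s,s)=0$ and $K_t(s,s)=1$.

With $A_+=\max(A,0)$, the **index** of the extremal is

$$\Theta=3N^2\int_0^{t_f}\!\!\int_0^tA_+(t)\,K(t,s)^2\,k(s)\,ds\,dt. \tag{11}$$

We apply the Cauchy–Schwarz inequality to Eq. (10) and integrate Eq. (8) from $S(0,x_0)=0$. Every admissible trajectory satisfies

$$2S(t_f,x(t_f))+(1-\Theta)\int_0^{t_f}\frac{|\vec w|^2}{k}\,dt\le0. \tag{12}$$

**Theorem 1.** *A regular extremal with $\Theta<1$ is the unique admissible maximizer of $S(t_f,x(t_f))$. It is also the unique minimum-time trajectory to the target.*

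*Proof.* If $S(t_f,x(t_f))\ge0$, Eq. (12) gives $\vec w=0$ and Eq. (10) gives $x=x_*$.

A trajectory reaching the target at $t_1\le t_f$ can be continued until $t_f$ with $\vec f=0$. It stays admissible and ends with $S=0$, so it coincides with the extremal. Since $|\vec f_*|=a>0$, we must have $t_1=t_f$. ∎

### 2.4 Condition on the Mission Data

The index can be bounded without computing the extremal. Choose a ceiling $R_1>R$ and define from the data

$$V=\frac{h_f}{R_1},\qquad z(t)=V-\int_t^{t_f}a\,ds,\qquad \vartheta(t)=\frac1R\int_t^{t_f}(s-t)\,a\,ds,\qquad \kappa=\frac{N^2}{V}\int_0^{t_f}s^2a\,ds,$$

$$b_0=\min\Big(\frac{z(0)}R,\sqrt{\frac{\mu}{R_1^3}}\Big),\qquad \Omega^2=2N^2+\max_{[0,t_f]}\frac aR\sqrt{1+4\vartheta^2}.$$

**Theorem 2.** *Assume that*

$$z(0)>0,\qquad Nt_f\le\frac\pi2,\qquad \vartheta(0)\le\frac12,\qquad N^2R\,\vartheta(0)<(1-\kappa)Vb_0. \tag{13}$$

*Consider an extremal of duration $t_f$ with $r_*\le R_1$, whose final costate is $\nu_E\nabla E+\nu_h\nabla h$ with $\nu_E,\nu_h\ge0$. With the final gains $(\nu_E,0,0,\nu_h)$, it is regular and $\Theta\le\bar\Theta$, where*

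$$\bar\Theta=3N^2\int_0^{t_f}\!\!\int_0^t\frac{a(s)}{z(s)^2}\Big[\frac{a(t)}{1-\kappa}+\frac{2V^2\vartheta(t)}{R}\Big]\frac{\sinh^2\Omega(t-s)}{\Omega^2}\,ds\,dt. \tag{14}$$

*If $\bar\Theta<1$, this extremal is therefore the unique global optimum.*

*Proof.* Since $|\dot h_*|\le R_1a$, the horizontal speed satisfies $h_*/r_*\ge z>0$. In particular $\vec p_v(t_f)\ne0$, and the gains exist near $t_f$.

*Rescaling.* Set $q=\exp(-\int_t^{t_f}j)$, $\hat\alpha=q\alpha$, $\hat\beta=q\beta$ and $\chi=k/q$. Eq. (4) gives $q\lambda=\nu_h$, $q\gamma=-\dot{\hat\beta}$ and

$$\dot{\hat\alpha}=-2\hat\beta,\qquad \ddot{\hat\beta}-j\dot{\hat\beta}+n^2\hat\beta=F,\qquad F=\chi\,(\nu_h^2+\hat\beta^2-n^2\hat\alpha^2), \tag{15}$$

with $\hat\beta=\dot{\hat\beta}=0$ at $t_f$. The inequalities

$$\hat\alpha>0,\qquad -b_0\hat\alpha<\hat\beta<\nu_h \tag{16}$$

hold just before $t_f$. This follows from continuity if both multipliers are positive, and from the sign of $F(t_f)$ if one of them is zero.

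Let $(t_1,t_f)$ be the largest interval on which $\vec p_v\ne0$, the gains exist and Eq. (16) holds. On this interval $j=\chi\hat\alpha>0$, and the horizontal component of Eq. (7) gives

$$jz+\chi\nu_hR\le a. \tag{17}$$

Since $\dot z=a$, it follows that $1\le q(t)/q(s)\le z(t)/z(s)$ for $s\le t$.

*Green function.* Write $\hat\beta(t)=\int_t^{t_f}\Gamma(t,s)F(s)\,ds$. In backward time, $\Gamma$ solves $y''+jy'+n^2y=0$ with $y(0)=0$ and $y'(0)=1$. Before a first zero of $y$, the ratio $\rho=-y'/y$ must go from $0$ to $+\infty$. This takes a time at least $\pi/(2N)$, because $\rho'\le N^2+\rho^2$ when $\rho\ge0$. Hence $y$ stays positive and $y'\exp(\int j)$ decreases. For $t<s$ we obtain

$$0<\Gamma(t,s)\le\int_t^s\frac{q(\tau)}{q(s)}\,d\tau\le s-t.$$

*Bounds on the gains.* Eqs. (16,17) imply $F<2\chi\nu_h^2\le2\nu_ha/R$. Therefore

$$\hat\beta<2\nu_h\vartheta\le\nu_h. \tag{18}$$

Let $M(t)$ be the maximum of $\hat\alpha$ on $[t,t_f]$. On that interval $F\ge-N^2M(t)\,j$. Exchanging the integrations and using $q\ge z/V$ gives

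$$\hat\beta(t)\ge-N^2M(t)\int_t^{t_f}(1-q)\,d\tau\ge-\frac{N^2R\,\vartheta(t)}{V}M(t).$$

We integrate $\dot{\hat\alpha}=-2\hat\beta$ from $t$ to a date where $M(t)$ is attained. Since $2N^2R\int_0^{t_f}\vartheta\,dt=\kappa V$, we find

$$\hat\alpha\ge(1-\kappa)M,\qquad \hat\beta\ge-\frac{N^2R\,\vartheta(0)}{(1-\kappa)V}\,\hat\alpha>-b_0\hat\alpha. \tag{19}$$

Also $\hat\alpha\le\nu_E+2\nu_ht_f$. As $t$ decreases to $t_1$, the functions $\hat\alpha$ and $q$ thus stay between positive bounds. Then $\chi$, $F$ and all the gains remain bounded, and $\vec p_v(t_1)\neq0$. The estimates above apply at $t_1$ and give Eq. (16) strictly there. Maximality forces $t_1=0$, so the extremal is regular.

*Bound on the index.* If $\hat\beta\ge0$, Eqs. (17,18) give $k\sqrt{\beta^2+\lambda^2}\le(a/R)\sqrt{1+4\vartheta^2}$. If $\hat\beta<0$, the same quantity is at most $jb_0+\chi\nu_h\le a/R$. Thus $Q\le\Omega^2$.

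For fixed $s$, set $\Psi(t)=q(s)\int_s^tK_t/q\,d\tau$. Since $q$ increases, $K\le\Psi\,q(t)/q(s)$. It follows that $\ddot\Psi=QK\,q(s)/q(t)\le\Omega^2\Psi$, hence

$$K(t,s)\le\frac{q(t)}{q(s)}\,\frac{\sinh\Omega(t-s)}{\Omega}.$$

Eqs. (17–19) also give, for $s\le t$,

$$k(s)A(t)=\frac{q(s)}{q(t)}\,\chi(s)\,(j\hat\alpha+\hat\beta)(t)\le\frac{q(s)}{q(t)}\Big[\frac{a(s)a(t)}{(1-\kappa)z(s)z(t)}+\frac{2a(s)\vartheta(t)}{R}\Big].$$

Inserting these two bounds in Eq. (11), with $q(t)/q(s)\le z(t)/z(s)$ and $z\le V$, yields Eq. (14). ∎

Under Eq. (13) and $\bar\Theta<1$, the PMP becomes necessary and sufficient in the following sense. For a trajectory reaching the target at $t_f$ with $R<r\le R_1$, three properties are equivalent.

- No admissible trajectory has both a larger energy and a larger angular momentum at $t_f$.
- The trajectory is an extremal with $\nu_E,\nu_h\ge0$.
- It is the unique maximizer of $\nu_EE+\nu_hh$ at $t_f$, for some nonzero pair $\nu_E,\nu_h\ge0$.

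The first implies the second by the PMP, and the second implies the third by Theorems 1 and 2. The third clearly implies the first. Such a trajectory is thus determined by two numbers, $t_f$ and the ratio of the multipliers.

### 2.5 Solution Method

The problem can also be posed without reference to any extremal. Let $U(t,x)$ be a combination, with unknown $C^1$ time-dependent coefficients, of the ten functions

$$1,\quad r_x,\quad r_y,\quad v_x,\quad v_y,\quad r^2,\quad v^2,\quad \sigma,\quad h,\quad 1/r.$$

For a trial duration $\tau$, we impose

$$\begin{cases}U_t+U_r\cdot\vec v+U_v\cdot\vec g+a|U_v|\le0&\text{for }0\le t\le\tau,\ r\ge R\text{ and all }\vec v\\ U(0,x_0)\le-1\\ U(\tau,\cdot)\ge0&\text{on the target.}\end{cases} \tag{20}$$

These constraints are convex in the coefficients, and they involve no reference trajectory.

**Theorem 3.** *If there is a regular extremal of duration $t_f$ with $\Theta<1$, then Eq. (20) is feasible exactly when $\tau<t_f$.*

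*Proof.* A feasible $U$ cannot increase along an admissible trajectory. The extremal followed by a coast therefore excludes $\tau\ge t_f$.

For the converse we use a diagonal scaling, as is done for positive systems [13]. Set $\omega=3N^2A_+$ and consider the system

$$X=1+K_0(kY+QX),\qquad Y=1+K_0^T(\omega X+QY).$$

Inverting the Volterra terms gives $X=X_0+K(kY)$ and $Y=Y_0+K^T(\omega X)$, with $X_0,Y_0\ge1$. The operator $\omega^{1/2}Kk^{1/2}$ has Hilbert–Schmidt norm $\Theta^{1/2}<1$. The Neumann series thus converges, and it provides continuous solutions $X,Y\ge1$.

Put $\ell=QX/Y$. Then $K_0((k+\ell)Y)\le X$ and $K_0^T((\omega+Q^2/\ell)X)=Y-1$. By the Cauchy–Schwarz inequality, every $\zeta\in L^2$ satisfies

$$\int\Big(\omega+\frac{Q^2}\ell\Big)(K_0\zeta)^2\le\int\Big(\omega+\frac{Q^2}\ell\Big)X\,K_0\Big(\frac{\zeta^2}{(k+\ell)Y}\Big)=\int\Big(1-\frac1Y\Big)\frac{\zeta^2}{k+\ell}.$$

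We now use the finite-horizon bounded real lemma [14, Ch. 3]. Consider a linear system with continuous coefficients, state $\xi$, input $u$ and output $C\xi$. If its $L^2$ gain on $[0,t_f]$ from $\xi(0)=0$ is below one, there is a $C^1$ quadratic form $P(t,\xi)$, null at $t_f$, such that $dP/dt\le|u|^2-|C\xi|^2$ for all $\xi$ and $u$.

Applied to each component of Eq. (9), the lemma gives $P=P_1|\vec\delta|^2+P_2\,\vec\delta\cdot\dot{\vec\delta}+P_3|\dot{\vec\delta}|^2$ with

$$\frac{dP}{dt}\le\frac{|\vec w+\vec d|^2}{k+\ell}-\Big(\omega+\frac{Q^2}\ell\Big)|\vec\delta|^2\le\frac{|\vec w|^2}k-\omega|\vec\delta|^2.$$

The function $\tilde S=S+P/2$ is a combination of the ten functions above. By Eq. (8), it satisfies $d\tilde S/dt\le(|\vec f|^2-a^2)/(2k)$ at every state with $r\ge R$. It vanishes at $(0,x_0)$, and on the target at $t_f$.

Coasting along the target from $\tau<t_f$ shows that $\tilde S(\tau,\cdot)\ge c_\tau$ on the target, where $c_\tau=\int_\tau^{t_f}a^2/(2k)\,dt>0$. Then $U=\tilde S/c_\tau-1$ satisfies Eq. (20). ∎

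## 3. Application

The data condition is first checked on an upper stage flight. The thrust level is then varied, and the analysis is extended to other transfers.

### 3.1 Illustrative Example

The stage of [1] has $m_0=40000$ kg and $v_e=3432.3$ m/s. It targets a 250 km × 36000 km geostationary transfer orbit (GTO), for which $h_f=67596.6$ km²/s. The solution reported there has $T=131.296$ kN, $t_f=839.19$ s and $m_f=7898.4$ kg.

We set the floor at 100 km and the ceiling at 500 km of altitude, with an Earth radius of 6378.137 km and $\mu=398600.5$ km³/s². Table 1 treats the slightly more demanding case $T=131$ kN, $m_f=7880$ kg, for which $t_f=841.57$ s.

| Quantity | Value |
|---|---|
| $N^2t_f^2$ | 1.0384 |
| $V$, $z(0)$ | 9.8277, 4.2518 km/s |
| $\vartheta(0)$, $\kappa$ | 0.4562, 0.2807 |
| $N^2R\vartheta(0)/((1-\kappa)V)$ | $6.13\times10^{-4}$ s⁻¹ |
| $b_0$ | $6.56\times10^{-4}$ s⁻¹ |

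Table 1: Data for Theorem 2

Eq. (13) is satisfied. To bound $\bar\Theta$, set $u=t/t_f$. The moments $I_i=\int u^ia\,dt$ obey $I_0=v_e\ln(m_0/m_f)$ and $I_i=I_{i-1}/0.803-v_e/i$. This gives $I_3\le2.165$, $I_5\le1.603$ and $I_7\le1.282$ km/s. Four elementary bounds are used.

- By convexity, $2\vartheta\le1-u$. Since $a\le a(t_f)/(1+4(1-u))$, the maximum defining $\Omega$ occurs at $t_f$, and $\Omega^2t_f^2\le3.9$.
- The power series then gives $\int_0^t\Omega^{-2}\sinh^2(\Omega s)\,ds\le t_f^3(u^3/3+0.26u^5+0.121u^7)$.
- The ratio $a/z^2$ is log-convex as a function of $z$, so it is largest at an endpoint. Hence $t_fa/z^2\le0.1525$ s/km.
- Since $a$ increases, $\vartheta\le a(t_f)(t_f-t)^2/(2R)$.

Integrated against the polynomial in $u$, the two terms in the bracket of Eq. (14) give at most 1.80 and 0.17 km/s. Therefore

$$\bar\Theta\le3\times1.039\times0.1525\times(1.80+0.17)<0.94.$$

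All the conditions improve when the burn is shortened at fixed thrust. They also improve when time is contracted at fixed mass ratio. We obtain the following statement for this vehicle and this target, from any initial state.

*At any thrust level $T\ge131$ kN, an extremal with $m_f\ge7880$ kg and $\nu_E,\nu_h\ge0$, flying between 100 and 500 km, is the unique minimum-fuel trajectory among all those staying above 100 km.*

The competitors are not subject to the ceiling. The hypotheses on the extremal can be read from the output of a shooting method, which has not been run here. The sign condition agrees with the costate proposed in [1,2]: a horizontal $\vec p_v$ rotating at the rate $n$ at perigee corresponds to $\nu_h=n\nu_E>0$.

### 3.2 Sensitivity to the Thrust Level

The index also controls the homotopy on $T$ used in [1]. The shooting unknowns are the initial costate, $\nu=(\nu_E,\nu_h)$ and $t_f$. The equations are the target conditions, the transversality conditions and $|\nu|=1$.

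**Theorem 4.** *Let the target be noncircular. At a regular extremal with $\Theta<1$, $h_*>0$ and $r_*>R$, the shooting Jacobian is invertible. For nearby thrust levels the global optimum is unique and analytic in $T$, and*

$$\frac{dm_f}{dT}=\frac{m_0m_f}{v_e}\int_0^{t_f}\Big(\frac{|\vec p_v(t)|}{|\vec p_v(t_f)|}-1\Big)\frac{dt}{m^2}. \tag{21}$$

*Proof.* A kernel vector generates a family $(x_s,p_s)$ of solutions of Eqs. (1,2) that meets the shooting equations up to $O(s^2)$. The product $p_s\cdot\partial_sx_s$ vanishes identically. Indeed it is zero initially, and its time derivative is $\vec p_v\cdot\partial_s\vec f=0$.

Let $y(s)$ be the value of $(E,h)$ at the nominal final date, so that $\nu\cdot y'(0)=0$. We have $\nu\cdot(\dot E,\dot h)=a|\vec p_v|>0$ at that date. The linearized target equations thus force the variation of $t_f$ and $y'(0)$ to vanish. Transversality then gives $\nu(s)\cdot y'(s)=O(s^2)$, hence $\nu\cdot y''(0)=0$.

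Consequently $S(t_f,x_s(t_f))=O(s^3)$, and Eqs. (10,12) give $\vec\delta=O(|s|^{3/2})$. The first variation of the trajectory is zero. That of $\vec p_v$ is therefore of the form $\psi(t)\vec p_v$, and Eq. (2) gives $\ddot\psi\,\vec p_v+2\dot\psi\,\dot{\vec p}_v=0$.

If $\dot\psi\ne0$ on an interval, $\vec p_v$ keeps a fixed direction there and is an eigenvector of $\partial\vec g/\partial\vec r$. It is then radial or horizontal, which contradicts $h_*>0$. So $\psi$ is constant, and the normalization of $\nu$ makes it zero.

The analytic implicit function theorem now applies. The inequalities $\Theta<1$ and $r_*>R$ persist by continuity, so Theorem 1 applies to the nearby extremals. Differentiating the target conditions in $T$, with $\partial a/\partial T=m_0/m^2$, gives

$$\int_0^{t_f}|\vec p_v|\frac{m_0}{m^2}\,dt+\frac{T}{m_f}|\vec p_v(t_f)|\frac{dt_f}{dT}=0.$$

Eq. (21) follows from $m_f=m_0-Tt_f/v_e$ and $\int dt/m^2=t_f/(m_0m_f)$. ∎

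While these hypotheses hold, the homotopy cannot fold or branch, and it follows the global optimum. The vanishing of Eq. (21) is equivalent to the integral condition on the thrust level in [1, Eq. (10)].

### 3.3 Extension to Non-Planar Trajectories

Consider a spatial trajectory from $x_0$ that reaches the prescribed apogee and perigee in any plane. We associate with it the planar trajectory having the same radius and the angular momentum $h=|\vec r\times\vec v|$. The two trajectories have the same energy and the same radial thrust. Since $|\dot h|\le|\vec r\times\vec f|$, the planar one is admissible.

Suppose that the planar optimum is unique, has $h_*>0$ and uses the full thrust. A spatial competitor arriving no later must then have this optimum as its planar image. This forces $|\dot h|=|\vec r\times\vec f|$, so its orbital plane is fixed. Theorem 1, when $h_*>0$, and Theorem 5 below therefore remain valid among spatial trajectories.

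### 3.4 Extension to Low-Thrust Transfers

The bound Eq. (10) is too crude over many revolutions. The identity Eq. (8) remains effective, because the coefficient $A$ oscillates.

**Theorem 5.** *Fix $m_0$, $v_e$ and two coplanar circular orbits with the same sense of motion and radii $R<r_0<r_f$. For every sufficiently small thrust level, there is exactly one minimum-fuel transfer from a given point of the first orbit to the second orbit.*

*Proof.* We use units in which $\mu=r_0=1$, and we set $\varepsilon=T/m_0$. All estimates are for $\varepsilon\to0$, uniformly in time and over the competitors.

*Step 1. A reference trajectory.* We integrate Eqs. (1,4,7) forwards with $\lambda=0$, $\alpha(0)=1$ and $k=a/|\alpha\vec v+\beta\vec r|$. Stars are omitted in this step. Define

$$\eta=ah^4,\qquad X=\frac{h^2}r-1,\qquad Y=h\dot r,\qquad B=\frac{\beta h^3}\alpha,\qquad C=\frac{\gamma h^6}\alpha.$$

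The pitch angle $\theta$ satisfies $\tan\theta=Y/(1+X)+B/(1+X)^2$. A prime denotes differentiation with respect to the longitude $\varphi$. With $\eta_1=h'/h=\eta\cos\theta/(1+X)^3$, the exact equations are

$$\begin{aligned}
X'&=-Y+2\eta_1(1+X),\\
Y'&=X+\eta_1Y+\frac{\eta\sin\theta}{(1+X)^2},\\
B'&=3\eta_1B+\frac{2B^2-C}{(1+X)^2},\\
C'&=\eta\cos\theta+\eta_1(7C-B^2)+B(1+X)+\frac{2BC}{(1+X)^2}.
\end{aligned}$$

We stop at the longitude $\Phi$ where $h=h_f$. As long as $\eta,X,Y,B,C$ are $O(\varepsilon)$, we have $h'\ge\varepsilon/2$ and $d\ln a/dh=(1+O(\varepsilon))/(v_eh^2)$. Thus $\varphi=O(1/\varepsilon)$ and $a\le\varepsilon e^{2/v_e}$. Moreover $\eta'=(4+1/(hv_e))\eta^2+O(\varepsilon^3)$.

Set $Z=X+i(Y-2\eta)$ and $W=B+\eta+iC$. Expansion to second order gives

$$\begin{pmatrix}Z\\W\end{pmatrix}'=(i+\eta L)\begin{pmatrix}Z\\W\end{pmatrix}+\mathcal N+O(\varepsilon^3),\qquad L=\begin{pmatrix}-1&i/2\\-i/2&2\end{pmatrix}.$$

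The terms of $\mathcal N$ are multiples of $\eta^2$, $\eta\bar Z$, $\eta\bar W$, or of products of two factors among $Z,W,\bar Z,\bar W$. Their coefficients are smooth functions of $h$.

After multiplication by $e^{-i\varphi}$, each such term is a nonzero harmonic of $\varphi$ times an amplitude $O(\varepsilon^2)$ whose derivative is $O(\varepsilon^3)$. Its integral is $O(\varepsilon^2)$ by parts. Since $\int\eta\,d\varphi=\ln h+O(\varepsilon)$, Gronwall's lemma yields

$$e^{-i\varphi}\begin{pmatrix}Z\\W\end{pmatrix}=e^{L\ln h}\begin{pmatrix}-2i\varepsilon\\W(0)\end{pmatrix}+O(\varepsilon^2). \tag{22}$$

For $|W(0)|\le c_1\varepsilon$ with $c_1$ fixed, this justifies by continuation the assumed $O(\varepsilon)$ bounds up to $\Phi$.

The eigenvalues of $L$ are real and distinct, so the upper right entry $l$ of $e^{L\ln h_f}$ is nonzero. By Eq. (22), the continuous map

$$W(0)\mapsto W(0)-l^{-1}e^{-i\Phi}(X+iY)(\Phi)$$

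is bounded by $c_2\varepsilon$ for small $\varepsilon$, where $c_2$ does not depend on $c_1$. Taking $c_1=c_2$, Brouwer's theorem provides a fixed point. For this value $X=Y=0$ at $\Phi$, and the circular target is reached.

Along this reference trajectory, $\varepsilon t_f$, $\alpha$, $|S_v|$ and $k/\varepsilon$ stay between positive constants, while $\beta$, $\gamma$ and $\dot\alpha$ are $O(\varepsilon)$. With $n_0=h_*^{-3}$ we also have

$$A=\alpha n_0\operatorname{Re}W+O(\varepsilon^2),\qquad \dot W=in_0W+O(\varepsilon^2),\qquad \frac1{h_*}=1-\int_0^ta\,ds+O(\varepsilon). \tag{23}$$

*Step 2. Every competitor stays nearly circular.* Consider an admissible trajectory that reaches the target by $t_f$, continued by a coast if necessary. Let $u=\sqrt{-2E}$, and let $t_1$ be the first date at which $u=1/h_f$. The position and the velocity are bounded on $[0,t_1]$. The relation $\dot\sigma=(v^2-u^2)/2+\vec r\cdot\vec f$ gives

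$$-\dot u=a+\frac{a}{u^2}(\dot\sigma-\vec r\cdot\vec f)-\Delta,\qquad \Delta=\frac a2\Big(1+\frac{v^2}{u^2}\Big)-\frac{\vec v\cdot\vec f}u\ge\frac a2\Big(1-\frac vu\Big)^2.$$

The term containing $\dot\sigma-\vec r\cdot\vec f$ has an integral $O(\varepsilon)$, by parts. Comparison with Eq. (23) then shows that

$$\int_0^{t_1}\Delta\,dt+\int_{t_1}^{t_f}a\,dt=O(\varepsilon).$$

Hence $t_f-t_1=O(1)$. On the whole of $[0,t_f]$ we deduce $u=1/h_*+O(\varepsilon)$ and $\int(v-u)^2dt=O(1)$.

The eccentricity $e$ is the modulus of $e_1+ie_2$, where $e_1=1-ru^2=r(v^2-u^2)/2$ and $e_2=u\sigma$. These components obey

$$\dot e_1=-\frac ure_2+O(\varepsilon),\qquad \dot e_2=\frac ure_1+O(\varepsilon).$$

We know that $\int e_1^2dt=O(1)$. Integrating the derivative of $e_1e_2$ gives the same bound for $e_2$. Since $e$ is Lipschitz with constant $O(\varepsilon)$, it follows that $e=O(\varepsilon^{1/3})$. Consequently $\xi=r-r_*$, $\dot\xi$ and $h-h_*$ tend to zero uniformly.

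*Step 3. Exact comparison.* Set $I=\varepsilon\int(\xi^2+\dot\xi^2)\,dt$, which is $o(1)$, and $J=\int\Lambda\,dt$. Along the competitor, $S$ vanishes at both ends. Eq. (8) gives

$$J=\int AD\,dt=O(I),\qquad \sup|S|=O(I).$$

Regard $E$ as a function of $(r,\dot r,h)$. Between the two states, its derivatives in $r$ and $\dot r$ are $o(1)$, and its derivative in $h$ is bounded below by a positive constant. Eq. (3) then gives

$$h-h_*=O(I)+o(1)(|\xi|+|\dot\xi|).$$

The radial thrusts differ by $O(|\vec w|)+O(\varepsilon)(|\xi|+|\dot\xi|)$, and $\int|\vec w|^2dt=O(\varepsilon J)$. We subtract the radial equations $\ddot r=h^2/r^3-1/r^2+f_r$ and set $G=n_0\xi-i\dot\xi$. This yields

$$\dot G=in_0G+\varrho,\qquad \varepsilon\int|\varrho|^2dt=o(I),\qquad G(0)=G(t_f)=0.$$

Let $\Pi$ be either $\varepsilon G^2$, or the product of $W$ with one of $G^2$, $|G|^2$, $\bar G^2$. Then

$$\dot\Pi=i\,d\,n_0\Pi+O(\varepsilon^2|G|^2+\varepsilon|G||\varrho|),$$

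where $d$ equals $2$, $3$, $1$ or $-1$ respectively. Since $d\neq0$, integration by parts gives $\int\psi\Pi\,dt=o(I)$ for any bounded $\psi$ with $\dot\psi=O(\varepsilon)$.

Now $D=\frac32(\operatorname{Re}G)^2(1+o(1))$. With Eq. (23), the three products containing $W$ show that $J=o(I)$. The choice $\Pi=\varepsilon G^2$ shows that $\varepsilon\int(n_0^2\xi^2-\dot\xi^2)\,dt=o(I)$. Thus

$$J=o(I),\qquad I=O\Big(\varepsilon\int\xi^2dt\Big). \tag{24}$$

On the other hand, $|\vec f|\le a$ implies $\Lambda\ge\frac k2(|S_v|-|\vec p_v|)^2$, where $\vec p_v$ is the value of $S_v$ on the reference trajectory. Eq. (5) gives

$$|S_v|^2-|\vec p_v|^2=2\alpha S+2\alpha^2\Big(\frac1r-\frac1{r_*}\Big)+(\beta^2-\alpha\gamma)(r^2-r_*^2).$$

The last coefficient is $O(\varepsilon)$. Therefore $\xi^2=O(\Lambda/\varepsilon+S^2)$, and $\varepsilon\int\xi^2dt=O(J+I^2)$.

With Eq. (24) this gives $I=o(I)$, so $I=0$ for small $\varepsilon$. Then $J=0$, which means $\vec w=0$ and $|\vec f|=a$ almost everywhere. The competitor has no final coast, and it coincides with the reference trajectory by Eq. (10). ∎

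## 4. Conclusion

Orbit insertion with a prescribed acceleration modulus admits an exact comparison identity in the inverse-square field. A regular extremal whose index is below one is the unique global optimum, and the minimum time then has a lossless convex formulation. For nonnegative multipliers and a bounded altitude, the test follows from inequalities on the mission data, and these hold for a 14-minute GTO insertion. For circular orbit raising at sufficiently small thrust, uniqueness holds with no hypothesis on an extremal.

The conditions are sufficient, and no necessity is claimed. Extremals with a floor multiplier are not covered. Optimality is proved at each thrust level separately. Under the hypotheses of Theorem 4, Eq. (21) identifies the stationary points of the true performance curve, but the uniqueness of the best thrust level is not asserted.

## Acronyms

| | |
|---|---|
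| PMP | Pontryagin Maximum Principle |
| GTO | Geostationary Transfer Orbit |
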